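# Efficient model selection under Kullback-Leibler and other losses for exponential families with bounded parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the best of several predictors can be selected, under a loss chosen by the user, from the data on which they were fitted. The observations are independent and follow a known one-parameter exponential family, with arbitrary parameters in a known compact interval. For every smooth loss comparable to the squared error, we prove that an oracle inequality with leading constant $1+\varepsilon$ holds for all $\varepsilon>0$ if and only if the support of the noise satisfies Müntz's condition. The remainder is $\varepsilon$ times an effective dimension of the predictor, plus a term that does not depend on the number of observations. The result covers both Kullback-Leibler losses and the Hellinger, Rényi and Mahalanobis losses. Under Müntz's condition, it yields efficient selection among subexponentially many box-constrained generalized linear models with canonical link, for any designs and dimensions, when the true parameters stay away from the boundary of the box. Under Poisson noise we also find the sharp price of the choice of loss. The worst-case relative regret decays polynomially for the usual Kullback-Leibler loss, but for the reverse loss it decays at an explicit rate slower than every power.

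**MSC:** Primary 62G05, 62J12; secondary 62C20.
**Keywords:** model selection, oracle inequality, Kullback-Leibler divergence, exponential family.

## 1. Introduction

A vector $Y\in\mathbb R^d$ is observed, and several predictors of its parameters are computed from it. We wish to select one whose risk is close to the smallest. Deledalle [8] argued that under non-Gaussian noise this risk should be measured by a Kullback-Leibler (KL) divergence, and gave estimators of it. His experiments showed that minimizing these estimators gives nearly optimal selections. He asked when such behavior can be guaranteed, and whether other discrepancies and other noise models can be treated. We first make the question precise.

**Exponential family.** The entries $Y_i\sim P_{\theta_i}$ are independent, with
$$P_\theta(dy)=e^{\theta y-A(\theta)}\lambda(dy).$$
The base measure $\lambda$ is known and is not a point mass. The $\theta_i$ lie in a known, non-degenerate compact interval $I$ interior to the natural parameter space. No smoothness, sparsity or linear model is assumed for the vector $\theta$. We say that the family satisfies *Müntz's condition* if
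$$\sum_{y\in\operatorname{supp}\lambda}\frac1{1+|y|}=\infty. \tag{M}$$
This holds for all continuous families and for the Poisson and negative binomial families. It fails for the Bernoulli and binomial families, and for a family supported on the perfect squares.

**Losses.** A loss $\ell:I^2\to[0,\infty)$ is *regular* if it is of class $C^2$, vanishes on the diagonal, and satisfies $\ell(\theta,t)\ge c(\theta-t)^2$ for some $c>0$. Examples are:

- the KL *analysis* loss $\mathcal D(P_\theta\|P_t)$ and *synthesis* loss $\mathcal D(P_t\|P_\theta)$, in the terminology of [8];
- the Rényi divergences of order $\alpha\in(0,1)$, the Bhattacharyya distance and the squared Hellinger distance;
- the Mahalanobis loss $(A'(t)-A'(\theta))^2/A''(\theta)$, and squared errors in any smooth parametrization.

A *predictor* is a measurable map $f:\mathbb R^d\to I^d$. It must therefore accept real inputs even when the data are counts. Its loss and risk are
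$$\mathcal L(f)=\sum_{i=1}^d\ell(\theta_i,f_i(Y)),\qquad R(f)=\mathbb E\,\mathcal L(f).$$
Its *effective dimension* $k(f)\in[0,\infty]$ is the infimum of $\|W\|_F^2$ over the matrices $W$ such that
$$\|f(y)-f(y')\|\le\|W(y-y')\|\quad\text{for all }y,y'\in\mathbb R^d.$$
For a generalized linear model, $k(f)$ is at most a constant times the number of parameters (Lemma 7.1).

**Efficient selection.** Let $(f_m)$ be a finite collection of predictors, with weights $\Delta_m$ such that $\sum_m e^{-\Delta_m}\le1$. We say that *efficient selection is possible* if the following holds. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $d$ and every such collection, some possibly randomized rule $\hat m$ satisfies
$$\mathbb E\,\mathcal L(f_{\hat m})\le\min_m\big\{(1+\varepsilon)R(f_m)+\varepsilon k(f_m)+C_\varepsilon(1+\Delta_m)\big\}\quad\text{for all }\theta\in I^d. \tag{E}$$
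The constant $C_\varepsilon$ does not depend on $d$. The predictors on both sides are fitted on all the data.

**Contributions.** Our main results are the following.

1. For any regular loss, efficient selection is possible if and only if (M) holds (Theorem 6.2). In particular, the answer does not depend on the loss.
2. The rule that attains (E) needs one additional fit per candidate. It satisfies an exponential oracle inequality for all predictors, with an observable instability term in place of $k(f_m)$. It also applies to smooth location families with finite variance (Theorem 5.2).
3. Assume (M), and let $\theta$ stay away from the boundary of $I^d$. Among nested generalized linear models with canonical link, constrained to $I^d$, the rule has risk at most $(1+\varepsilon)\min_mR(f_m)+C_\varepsilon$. The designs and the dimensions are arbitrary (Theorem 7.2).
4. The speed of convergence does depend on the loss. Under Poisson noise we determine it for the synthesis, Rényi and Mahalanobis losses, with the exact constant in the exponent (Theorem 7.4).

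Table 1 summarizes these results.

*Table 1. Worst-case regret at oracle level $r$, as defined in Section 7.2. Poisson intensities lie in $[a,b]$, and $\varrho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$.*

| Noise | Loss | (E) holds | Regret |
|---|---|---|---|
| (M) holds | any regular loss | yes | $o(r)$ |
| Gamma, any shape | any analytic regular loss | yes | at most $r^{1-c}$ |
| Poisson | KL analysis | yes | at most $r^{5/6+o(1)}$ |
| Poisson | KL synthesis, Rényi, Mahalanobis | yes | $r\,\varrho^{-(1+o(1))\log r/\log\log r}$ |
| (M) fails | any regular loss | no | at least $cr$ |

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the noise model, the interval $I$ and the loss.

## 2. Selection under Gaussian noise

Under Gaussian noise both KL losses are multiples of the squared loss. Shibata [26] proved that minimizing an estimate of the risk is asymptotically efficient among least-squares fits. Li [14] treated Mallows' criterion and cross-validation for more general linear predictors. For non-linear predictors, Bellec and Zhang [5] computed the mean squared error of Stein's unbiased risk estimator and deduced oracle inequalities for Lipschitz candidates.

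A second approach adds and subtracts artificial noise to obtain two independent versions of $Y$. It underlies the sample cloning of Nemirovski [17] and the coupled bootstrap of Oliveira, Lei and Tibshirani [19].

Both approaches use the fact that the difference between two squared losses is affine in the unknown mean. Most of the losses listed above do not have this property.

## 3. Selection for the exponential family and beyond

**Generalized linear models.** Flynn, Hurvich and Simonoff [9] proved that Akaike's criterion is efficient for the analysis loss, under conditions on the design and on the growth of the dimension. Abramovich and Grinshtein [1] gave non-asymptotic oracle inequalities for the same loss, with a leading constant larger than one. Rigollet [23] obtained leading constant one for the analysis loss with candidates that do not depend on the data. The bounds of Baraud and Chen [2] for the Hellinger loss require no boundedness, and have large leading constants.

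When the dimension is proportional to the sample size, approximate leave-one-out methods estimate the out-of-sample error under random designs [22, 4, 20]. That target differs from the in-sample loss studied here.

**Unbiased KL estimators.** Deledalle [8] estimates the synthesis risk without bias when the base measure has a weakly differentiable density. This excludes Poisson noise, and Gamma noise with shape at most one. For Poisson and exponential noise, Hannig and Lee [10] had treated kernel smoothing. For the analysis risk under Poisson noise, [8] gives the estimator
$$\mathrm{PUKLA}(f)=\sum_if_i(Y)-\sum_iY_i\log f_i(Y-e_i),$$
where $f$ predicts the intensities and $(e_i)$ is the canonical basis. It is unbiased up to an additive constant. The next example uses a parity check from coding theory to show that unbiasedness does not guarantee a good selection, even among Lipschitz predictors.

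**Example 3.1.** Let the intensities range over $[1,4]$, and let all the true intensities equal $1$. Put $e_0=0$. For $m=0,\dots,d$ and $y\in\mathbb Z^d$, define
$$f_m(y)=2\cdot\mathbf 1+2e_j,\qquad j=\Big(m-\sum_i i\,y_i\Big)\bmod(d+1).$$
Any two values of $f_m$ are at distance at most $2\sqrt2$. By Kirszbraun's theorem, $f_m$ extends to a $2\sqrt2$-Lipschitz predictor. Its analysis loss is at least $(1-\log2)d$.

Add the perfect predictor $f\equiv\mathbf 1$, for which $\mathrm{PUKLA}=d$. For $m\equiv\sum_i iY_i$ we have $\mathrm{PUKLA}(f_m)=2d-(\log4)\sum_iY_i$, which is less than $d$ with probability tending to one. Minimizing PUKLA over these $d+2$ predictors thus gives a loss of order $d$. In contrast, (E) gives a risk $O(\log d)$.

**Other related works.** Our construction uses several known ideas.

- Replacing a few entries at random and scoring the fit on the hidden values comes from blind-spot denoising [11, 3]. It is related to data fission [12].
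- The distance between masked and unmasked outputs is penalized in [28].
- For the analysis loss and convolution-closed families, thinning [18, 19] is an alternative to masking.
- The role of identifiability of mixtures goes back to Robbins [24]. For its link with Müntz's theorem, see [25].
- Approximating a functional by estimable ones, and the dual method of matching moments, come from [13, 7, 27, 21].

To obtain (E) we need an approximation error proportional to the loss itself, rather than to $d$. We also need a mask that introduces no bias in the input of the predictor.

## 4. Loss estimation by masking

Sections 4 and 5 do not require an exponential family. Let $P_\theta=p_\theta\lambda$, $\theta\in I$, be distributions on $\mathbb R$. We use two assumptions.

**(N)** The functions $p_\theta(y)>0$ and $\partial_\theta p_\theta(y)$ are continuous on $I\times\mathbb R$, and $Y^2$ is uniformly integrable under $(P_\theta)_{\theta\in I}$.

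**(D)** The functions $\theta\mapsto\mathbb E_\theta G(Y)$, with $G$ bounded, measurable and compactly supported, are dense in $C^1(I)$.

**Lemma 4.1 (Density).** *Assumptions (N) and (D) hold for every exponential family satisfying (M). They also hold for every location family $p(y-\theta)$ with a positive $C^1$ Lebesgue density of finite variance.*

*Proof.* Assumption (N) is immediate. Let $\Lambda$ be a continuous linear functional on $C^1(I)$ that annihilates the functions in (D). By the Hahn-Banach theorem it suffices to show that $\Lambda=0$. The continuous function $F(y)=\Lambda(\theta\mapsto p_\theta(y))$ satisfies $\int GF\,d\lambda=0$ for all $G$ as in (D). Hence it vanishes on $\operatorname{supp}\lambda$.

For an exponential family, $F$ is entire and $|F(y)|\le C(1+|y|)e^{C|\operatorname{Re}y|}$. If the support has a finite accumulation point, then $F=0$. Otherwise, by symmetry, we may assume that $\sum 1/y$ diverges over the support points $y\ge1$. The function $F(y)e^{-Cy}/(1+y)$ is bounded in the right half-plane, and its zeros violate the Blaschke condition. So again $F=0$. Differentiating at $0$ gives $\Lambda(\theta^je^{-A(\theta)})=0$ for all $j\ge0$, and these functions span a dense subspace of $C^1(I)$.

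For a location family, $\Lambda$ is a compactly supported distribution with $\Lambda*p=0$. The Fourier transform of $p$ does not vanish near the origin. That of $\Lambda$ therefore vanishes there, and being entire, it is zero. Thus $\Lambda$ annihilates all polynomials. ∎

**The mask.** Assume (N). Put $q(y)=\min_{\theta\in I}p_\theta(y)$ and $\kappa=\int q\,d\lambda\in(0,1]$. Fix $\varepsilon>0$ with $h:=\varepsilon^2\le\kappa/2$. Let $K=[-T,T]$, where $T\ge1$ is the smallest integer such that
$$\sup_{\theta\in I}\mathbb E_\theta\big[(1+Y^2)\mathbf 1_{Y\notin K}\big]\le h. \tag{4.1}$$
Then $\kappa_K=\int_Kq\,d\lambda\ge\kappa/2$. Define the probability measure $\nu=q\mathbf 1_K\lambda/\kappa_K$, and let $\bar z\in K$ be its mean. On $K$,
$$\rho_\theta(z):=\frac{dP_\theta}{d\nu}(z)=\frac{\kappa_Kp_\theta(z)}{q(z)}\ge\frac\kappa2. \tag{4.2}$$
In particular, the second moment of $\nu$ is at most $C$.

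Let $\pi(y)=h$ for $y\in K$, and $\pi(y)=1/2$ otherwise. Given $Y$, and independently for each $i$, draw $M_i\sim\mathrm{Bernoulli}(\pi(Y_i))$ and set
$$Z_i=\begin{cases}\text{a fresh draw from }\nu&\text{if }M_i=1,\\ Y_i&\text{if }M_i=0,\ Y_i\in K,\\ \bar z+2(1-h)(Y_i-\bar z)&\text{if }M_i=0,\ Y_i\notin K.\end{cases}$$
Note that $Z_i\notin K$ exactly in the third case. The predictors will be refitted on
$$Y_i^*=\bar z+\frac{Z_i-\bar z}{1-h}.$$
We call $U(f)=\|f(Y)-f(Y^*)\|^2$ the *instability* of $f$. It is observable.

**Lemma 4.2 (Instability).** *Every predictor satisfies $\mathbb E\,U(f)\le C\varepsilon^2k(f)$.*

*Proof.* Whether or not $Y_i\in K$, we have $\mathbb E[Z_i-\bar z\mid Y_i]=(1-h)(Y_i-\bar z)$. Hence $\mathbb E[Y_i^*\mid Y_i]=Y_i$.

Let $\sigma_\nu^2$ be the variance of $\nu$. The variance of $Y_i^*$ given $Y_i=y$ equals
$$\frac{h(y-\bar z)^2}{1-h}+\frac{h\sigma_\nu^2}{(1-h)^2}\quad(y\in K),\qquad (y-\bar z)^2+\frac{\sigma_\nu^2}{2(1-h)^2}\quad(y\notin K).$$
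By (4.1), the entries of $Y^*-Y$ are independent and centered, with variances at most $Ch$. Thus $\mathbb E\|W(Y^*-Y)\|^2\le Ch\|W\|_F^2$ for every matrix $W$. ∎

**The kernel.** Let $B\ge1$. An *$(\varepsilon,B)$-kernel* is a measurable function $s(y,z,t)$ such that, for all $\theta,t\in I$ and $z\in K\cap\operatorname{supp}\lambda$, we have $|s|\le B$, $\mathbb E_\theta[s(Y,z,t)^2]\le B$ and
$$\big|\mathbb E_\theta s(Y,z,t)-\rho_\theta(z)\,\partial_t\ell(\theta,t)\big|\le\varepsilon\,\rho_\theta(z)\,|\theta-t|. \tag{4.3}$$
The factor $|\theta-t|$ is essential. After integration in $t$, it makes the bias a small multiple of the loss.

**Lemma 4.3 (Existence of a kernel).** *Under (N) and (D), for every regular loss and every $\varepsilon$ as above, there is an $(\varepsilon,B)$-kernel with $B<\infty$.*

*Proof.* The functions $u_{z,t}(\theta)=\rho_\theta(z)\partial_t\ell(\theta,t)$, for $(z,t)\in K\times I$, form a compact subset of $C^1(I)$. By (D), there are finitely many bounded functions $G_j$ such that each $u_{z,t}$ is within $\varepsilon\kappa/2$ of some $\theta\mapsto\mathbb E_\theta G_j$ in $C^1$ norm. Let $j=j(z,t)$ be the first such index, and put
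$$s(y,z,t)=G_j(y)-\mathbb E_tG_j(Y).$$
Since $\ell$ is minimal on the diagonal, $u_{z,t}(t)=0$. The function $\theta\mapsto\mathbb E_\theta s-u_{z,t}(\theta)$ therefore vanishes at $t$, and its derivative is bounded by $\varepsilon\kappa/2$. With (4.2), this gives (4.3). ∎

**The estimator.** Fix $t_\circ\in I$. We define
$$\mathrm{MASK}(f)=\sum_{i:\,M_i=1}\frac1{\pi(Y_i)}\int_{t_\circ}^{f_i(Y^*)}s(Y_i,Z_i,t)\,dt. \tag{4.4}$$
The same mask is used for all the candidates.

## 5. Reliability and selection

**Theorem 5.1 (Reliability of MASK).** *Assume (N) and let $\ell$ be regular. There are constants $\varepsilon_0,C_0>0$, depending only on the noise model and the loss, with the following property. Let $\varepsilon\le\varepsilon_0$, let $s$ be an $(\varepsilon,B)$-kernel, and let $\theta\in I^d$. There is a random variable $N$, the same for all predictors, such that for each predictor $f$ and each $x>0$, with probability at least $1-4e^{-x}$,*
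$$|\mathrm{MASK}(f)-N-\mathcal L(f)|\le C_0\Big(\varepsilon\mathcal L(f)+\frac{U(f)}\varepsilon+\frac{Bx}{\varepsilon^3}\Big).$$

*Proof.* Write $\hat\theta=f(Y)$, $\hat\theta^*=f(Y^*)$ and $U=U(f)$. For a set $J$ of indices, put $\mathcal L_J(t)=\sum_{i\in J}\ell(\theta_i,t_i)$. Regularity gives $|\partial_t\ell(\theta,t)|\le C|\theta-t|$, so $\sqrt{\ell(\theta,\cdot)}$ is $C$-Lipschitz. Hence, for every $J$,
$$\big|\mathcal L_J(\hat\theta)^{1/2}-\mathcal L_J(\hat\theta^*)^{1/2}\big|\le C\sqrt U. \tag{5.1}$$
We use three sets of indices:
$$G=\{i:Z_i\in K\},\qquad J_1=\{i:Y_i\notin K,\ M_i=1\},\qquad J_0=\{i:Y_i\notin K,\ M_i=0\}.$$
Then $J_1\subset G$, and $J_0$ is the complement of $G$.

*Step 1: conditioning on $Z$.* Given $Z$, the vector $\hat\theta^*$ is fixed and the pairs $(M_i,Y_i)$ are independent. On $K$, the law of $Z_i$ has density
$$w_i(z)=(1-h)\rho_{\theta_i}(z)+\mathbb E_{\theta_i}\pi(Y)$$
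with respect to $\nu$. Since $\mathbb E_{\theta_i}\pi(Y)\le3h/2$, (4.2) gives $w_i\ge\kappa/4$ and $|\rho_{\theta_i}/w_i-1|\le Ch$. By Bayes' formula, for $i\in G$ and any bounded function $g$,
$$\mathbb E[M_i\,g(Y_i)\mid Z]=\frac{\mathbb E_{\theta_i}[\pi(Y)g(Y)]}{w_i(Z_i)}. \tag{5.2}$$

*Step 2: the entries in $G$.* Let $N$ be the sum (4.4) with $\theta_i$ in place of $f_i(Y^*)$. Then
$$\mathrm{MASK}(f)-N=\sum_{i\in G}X_i,\qquad X_i=\frac{M_i}{\pi(Y_i)}\int_{\theta_i}^{\hat\theta_i^*}s(Y_i,Z_i,t)\,dt.$$
By (5.2) and (4.3),
$$\big|\mathbb E[X_i\mid Z]-\ell(\theta_i,\hat\theta_i^*)\big|\le C\varepsilon\,\ell(\theta_i,\hat\theta_i^*).$$
Since $\pi\ge h$, we also have
$$|X_i|\le \frac{CB}h,\qquad \mathbb E[X_i^2\mid Z]\le\frac{CB}h\,\ell(\theta_i,\hat\theta_i^*).$$
Apply Bernstein's inequality given $Z$, and then $\sqrt{uv}\le\varepsilon u+v/\varepsilon$. With probability at least $1-2e^{-x}$,
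$$\big|\mathrm{MASK}(f)-N-\mathcal L_G(\hat\theta^*)\big|\le C\varepsilon\mathcal L_G(\hat\theta^*)+\frac{CBx}{\varepsilon^3}. \tag{5.3}$$

*Step 3: the entries in $J_1$.* By (5.2) and (4.1), given $Z$, the indices of $G$ belong to $J_1$ independently, each with probability at most $Ch$. The loss is bounded, so Bernstein's inequality gives, with probability at least $1-e^{-x}$,
$$\mathcal L_{J_1}(\hat\theta^*)\le Ch\,\mathcal L_G(\hat\theta^*)+Cx. \tag{5.4}$$

*Step 4: the entries in $J_0$.* Now condition on $Y$ instead. Then $\hat\theta$ and $J_0\cup J_1$ are fixed, and fair coins split this set into $J_0$ and $J_1$. By Hoeffding's inequality, with probability at least $1-e^{-x}$,
$$\mathcal L_{J_0}(\hat\theta)-\mathcal L_{J_1}(\hat\theta)\le\big(Cx\,\mathcal L_{J_0\cup J_1}(\hat\theta)\big)^{1/2}\le\tfrac13\mathcal L_{J_0\cup J_1}(\hat\theta)+Cx.$$
Thus $\mathcal L_{J_0}(\hat\theta)\le2\mathcal L_{J_1}(\hat\theta)+Cx$. Combining this with (5.1) and (5.4), we get
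$$\mathcal L_{J_0}(\hat\theta)\le Ch\,\mathcal L(f)+CU+Cx.$$

Finally, (5.1) gives $|\mathcal L_G(\hat\theta^*)-\mathcal L_G(\hat\theta)|\le\varepsilon\mathcal L(f)+CU/\varepsilon$. Since $\mathcal L(f)=\mathcal L_G(\hat\theta)+\mathcal L_{J_0}(\hat\theta)$, the claim follows from (5.3). ∎

We may assume that $C_0\varepsilon_0\le1/2$. Our selection rule is
$$\hat m\in\operatorname*{argmin}_m\big\{\mathrm{MASK}(f_m)+\mathrm{pen}(m)\big\},\qquad \mathrm{pen}(m)=C_0\Big(\frac{U(f_m)}\varepsilon+\frac{B\Delta_m}{\varepsilon^3}\Big). \tag{5.5}$$

**Theorem 5.2 (Oracle inequality).** *Under the assumptions of Theorem 5.1, for any finite collection of predictors, with probability at least $1-4e^{-x}$,*
$$\mathcal L(f_{\hat m})\le\min_m\big\{(1+4C_0\varepsilon)\mathcal L(f_m)+4\,\mathrm{pen}(m)\big\}+\frac{4C_0Bx}{\varepsilon^3}.$$
*Moreover,*
$$\mathbb E\,\mathcal L(f_{\hat m})\le\min_m\Big\{(1+C\varepsilon)R(f_m)+C\varepsilon k(f_m)+\frac{CB(1+\Delta_m)}{\varepsilon^3}\Big\}. \tag{5.6}$$
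*In particular, under (N) and (D), efficient selection is possible for every regular loss.*

*Proof.* Apply Theorem 5.1 to each $f_m$, with $x+\Delta_m$ in place of $x$. With probability at least $1-4e^{-x}$, all these bounds hold together. Then, for every $m$,
$$\begin{aligned}(1-C_0\varepsilon)\mathcal L(f_{\hat m})&\le\mathrm{MASK}(f_{\hat m})-N+\mathrm{pen}(\hat m)+C_0Bx/\varepsilon^3\\&\le\mathrm{MASK}(f_m)-N+\mathrm{pen}(m)+C_0Bx/\varepsilon^3\\&\le(1+C_0\varepsilon)\mathcal L(f_m)+2\,\mathrm{pen}(m)+2C_0Bx/\varepsilon^3.\end{aligned}$$
This proves the first inequality. Integrating in $x$ and using Lemma 4.2 gives (5.6). For the last assertion, use Lemma 4.3 and rescale $\varepsilon$. ∎

**Implementation details.** The rule evaluates each candidate at $Y$ and at $Y^*$. It uses neither derivatives of the candidates nor the values $k(f_m)$. The kernel solves an approximation problem on $I$. It does not depend on $d$ or on the candidates, so it is computed only once.

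## 6. Necessity of Müntz's condition

Our lower bounds rest on one comparison of two priors. Let $a_0,a_1:\mathbb R\to I$ be measurable and let $d$ be even. The predictor $f_0$ applies $a_1$ entrywise to the first half of $Y$ and $a_0$ to the second half. The predictor $f_1$ does the opposite.

**Lemma 6.1 (Two priors).** *Let $\Pi_0,\Pi_1$ be probability measures on $I$, and put $Q_j=\int P_\theta\,\Pi_j(d\theta)$. Suppose that both $\chi^2$-divergences between $Q_0$ and $Q_1$ are at most $1/(2d)$, and that*
$$\beta=\int\mathbb E_\theta\big[\ell(\theta,a_1(Y))-\ell(\theta,a_0(Y))\big]\,(\Pi_1-\Pi_0)(d\theta)>0.$$
*Then every rule $\hat m\in\{0,1\}$ satisfies*
$$\sup_{\theta\in I^d}\Big\{\mathbb E\,\mathcal L(f_{\hat m})-\min_mR(f_m)\Big\}\ge\frac{d\beta}8-C\sqrt d.$$

*Proof.* Under hypothesis $H_0$, draw the $\theta_i$ independently, from $\Pi_0$ on the first half and from $\Pi_1$ on the second. Under $H_1$, exchange the two priors. By Pinsker's inequality, the two laws of $Y$ are at total variation distance at most $1/2$. Hence
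$$\mathbb P_{H_0}(\hat m=1)+\mathbb P_{H_1}(\hat m=0)\ge1/2.$$

Under $H_j$, the difference $\mathcal L(f_{1-j})-\mathcal L(f_j)$ is a sum of independent bounded terms, with mean $d\beta/2$ and variance at most $Cd$. Therefore
$$\mathbb E_{H_j}\big[\mathcal L(f_{\hat m})-\mathcal L(f_j)\big]\ge\frac{d\beta}2\,\mathbb P_{H_j}(\hat m\ne j)-C\sqrt d.$$
The supremum in the statement is at least the average of the two left-hand sides. ∎

We also use Müntz's theorem on a compact interval [15; 6, Section 4.2]. It states that if the distinct real numbers $y_j$ satisfy $\sum_j(1+|y_j|)^{-1}<\infty$, then the functions $e^{y_j\theta}$ do not span a dense subspace of $C(I)$.

**Theorem 6.2 (Characterization).** *Consider an exponential family as in Section 1 and any regular loss. Efficient selection is possible if and only if (M) holds. If (M) fails, then for every large even $d$ there are two predictors, of effective dimension at most $Cd$, such that every rule exceeds the smaller of their risks by at least $cd$ at some $\theta\in I^d$.*

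*Proof.* Sufficiency follows from Lemma 4.1 and Theorem 5.2.

Suppose that (M) fails, so that every point of the support is isolated. Let $\mathcal F$ be the closed span in $C(I)$ of the functions $\theta\mapsto P_\theta(\{y\})$. By Müntz's theorem, $\mathcal F\ne C(I)$. By Dini's theorem, $1\in\mathcal F$. Hence
$$\mathcal A=\{\phi\in C(I):\phi\mathcal F\subset\mathcal F\}$$
is a closed algebra that contains the constants and is contained in $\mathcal F$.

The function $\phi=\ell(\cdot,t_1)-\ell(\cdot,t_0)$ separates any two distinct points $t_0$ and $t_1$. By the Stone-Weierstrass theorem, some such $\phi$ is not in $\mathcal A$. There is therefore a support point $y_0$ such that $\psi(\theta)=\phi(\theta)P_\theta(\{y_0\})$ is not in $\mathcal F$.

By the Hahn-Banach theorem, some signed measure on $I$ annihilates $\mathcal F$ and gives $\psi$ a positive integral. Its total mass is zero, so it is a positive multiple of $\Pi_1-\Pi_0$ for two probability measures. These satisfy $Q_0=Q_1$.

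Take $a_0\equiv t_0$. Let $a_1$ be a Lipschitz function equal to $t_1$ at $y_0$ and to $t_0$ on the rest of the support. Then $\beta=\int\psi\,d(\Pi_1-\Pi_0)>0$, and Lemma 6.1 gives the stated excess risk. Since $R(f_m)+k(f_m)\le Cd$, this contradicts (E) for small $\varepsilon$ and large $d$. ∎

## 7. Applications

### 7.1. Application to generalized linear models

Let $V\subset\mathbb R^d$ be a linear subspace that meets $I^d$, such as the column space of a design matrix. For a convex penalty $g:\mathbb R^d\to\mathbb R$, put
$$\hat\theta_{V,g}(y)=\operatorname*{argmin}_{t\in V\cap I^d}\Big\{\sum_iA(t_i)-\langle y,t\rangle+g(t)\Big\}.$$
We write $\hat\theta_V$ when $g=0$. Let $v_0$ and $v_1$ be the minimum and maximum of $A''$ on $I$, and let $P_V$ be the orthogonal projector on $V$. Let $I_\gamma$ be the set of points of $I$ at distance at least $\gamma>0$ from its endpoints.

**Lemma 7.1 (Dimension and risk).** *For every convex $g$, we have $k(\hat\theta_{V,g})\le v_0^{-2}\dim V$. For $g=0$ and $\theta\in I_\gamma^d$, we have $R(\hat\theta_V)\ge c_\gamma\dim V$, where $c_\gamma>0$ does not depend on $d$, $V$ or $\theta$.*

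*Proof.* Let $t,t'$ be the fits at $y,y'$. Strong convexity gives
$$v_0\|t-t'\|^2\le\langle y-y',t-t'\rangle\le\|P_V(y-y')\|\,\|t-t'\|.$$
Taking $W=P_V/v_0$ proves the first claim.

In the rest of the proof, constants may depend on $\gamma$. Put $k=\dim V$, $\hat t=\hat\theta_V(Y)$, $\bar t=\mathbb E\hat t$ and $S=\mathbb E\|\hat t-\theta\|^2$. It suffices to prove that $S\ge ck$.

*Step 1: reduction to a symmetric polytope.* At most $4S/\gamma^2$ indices satisfy $|\bar t_i-\theta_i|>\gamma/2$. We may assume that there are at most $k/2$ of them. Let $V'$ be the subspace of vectors of $V$ that vanish at these indices, so that $k'=\dim V'\ge k/2$. The polytope $\mathcal C=V'\cap[-\gamma/2,\gamma/2]^d$ satisfies $\bar t+\mathcal C\subset V\cap I^d$. Define
$$\Phi(u)=\max_{x\in\mathcal C}\{\langle u,x\rangle-v_1\|x\|^2\}.$$

Let $F(t)=\langle Y,t\rangle-\sum_iA(t_i)$ and $\xi=Y-A'(\theta)$. Put $\delta=A'(\theta)-A'(\bar t)$, so that $\|\delta\|^2\le v_1^2S$. For $x\in\mathcal C$,
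$$F(\hat t)-F(\bar t)\ge\langle\xi+\delta,x\rangle-\tfrac{v_1}2\|x\|^2\ge\langle\xi,x\rangle-v_1\|x\|^2-\tfrac{v_1}2S.$$
By concavity, the left-hand side is at most $\langle P_V\xi+\delta,\hat t-\bar t\rangle$. Maximizing in $x$ and taking expectations gives
$$\mathbb E\,\Phi(\xi)\le\sqrt{v_1kS}+v_1S/2. \tag{7.1}$$

*Step 2: reduction to uniform noise.* Let $\xi'$ be an independent copy of $\xi$. The variances are bounded below and the fourth moments are bounded above. Hence $b_i=\mathbb E|\xi_i-\xi_i'|/2\ge b_*$ for a constant $b_*>0$.

Let $\sigma_i$ be independent fair signs, and let $\zeta$ be uniform on $[-b_*,b_*]^d$. They can be coupled so that $\mathbb E[b_i\sigma_i\mid\zeta]=\zeta_i$. Since $\Phi$ is even and convex, three applications of Jensen's inequality give
$$\mathbb E\,\Phi(\xi)\ge\mathbb E\,\Phi\big((\xi-\xi')/2\big)\ge\mathbb E\,\Phi\big((b_i\sigma_i)_i\big)\ge\mathbb E\,\Phi(\zeta).$$

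*Step 3: counting degrees of freedom, as in [16].* The maximizer $x(u)$ in the definition of $\Phi$ is the projection of $u/(2v_1)$ on $\mathcal C$. Strong concavity gives $\Phi(u)\ge v_1\|x(u)\|^2$.

For almost every $u$, the Jacobian of $x$ is $P_u/(2v_1)$. Here $P_u$ is the orthogonal projector on the vectors of $V'$ that vanish at the active constraints. Thus
$$0\le(P_u)_{ii}\le(P_{V'})_{ii},\qquad\operatorname{tr}P_u\ge k'-4\|x(u)\|^2/\gamma^2.$$
Integrate by parts, and then discard the terms with $|\zeta_i|>3b_*/4$, an event of probability $1/4$. This gives
$$\mathbb E\langle\zeta,x(\zeta)\rangle=\frac1{4v_1}\mathbb E\sum_i(b_*^2-\zeta_i^2)(P_\zeta)_{ii}\ge\frac{7b_*^2}{64v_1}\Big(\frac{3k'}4-\frac{4\,\mathbb E\|x(\zeta)\|^2}{\gamma^2}\Big).$$
Since $x(\zeta)\in V'$, the left-hand side is at most $b_*(k'\,\mathbb E\|x(\zeta)\|^2)^{1/2}$. It follows that $\mathbb E\|x(\zeta)\|^2\ge ck'$, and hence that $\mathbb E\,\Phi(\xi)\ge ck$. With (7.1), this proves that $S\ge ck$. ∎

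**Theorem 7.2 (Efficiency in all dimensions).** *Assume (M) and let $\ell$ be regular. Fix $\varepsilon,\gamma>0$ and a sequence $N_k\ge1$ with $\log N_k=o(k)$. There is a constant $C_*$ with the following property. Let $d$ be arbitrary, and let $(V_m)$ be any collection of linear subspaces meeting $I^d$, with at most $N_k$ of dimension $k$. Then a rule of the form (5.5) satisfies*
$$\mathbb E\,\mathcal L(\hat\theta_{V_{\hat m}})\le(1+\varepsilon)\min_mR(\hat\theta_{V_m})+C_*\qquad\text{for all }\theta\in I_\gamma^d.$$

*Proof.* Put $k_m=\dim V_m$ and $\Delta_m=\log N_{k_m}+2\log(k_m+2)$. Apply (E) with a small $\varepsilon'$. Since $\Delta_m=o(k_m)$, there is a constant $C_*$ such that $C_{\varepsilon'}(1+\Delta_m)\le\varepsilon'k_m+C_*$. By Lemma 7.1, the right-hand side of (E) is at most
$$\big(1+\varepsilon'+\varepsilon'(1+v_0^{-2})/c_\gamma\big)\min_mR(\hat\theta_{V_m})+C_*.$$
It remains to choose $\varepsilon'$ small enough. ∎

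Nested models correspond to $N_k=1$. They may all be misspecified, and they may extend up to the saturated model. Given any prescribed sequence $r_d\to\infty$, we can let $\varepsilon$ decrease so slowly that $C_*=o(r_d)$. The risk of the rule is then at most $1+o(1)$ times the smallest risk, whenever the latter is at least $r_d$.

For penalized fits such as the LASSO, (E) holds with $k(f_m)\le v_0^{-2}\dim V_m$. We do not claim that this term is always comparable to the risk.

**Example 7.3 (Logistic regression).** The conclusion of Theorem 7.2 fails for Bernoulli noise, for every rule. Take the analysis loss, $I=[-\Gamma,\Gamma]$, and the two models $\{0\}\subset\mathbb R^d$.

At $\theta=0$, the vector $Y$ is uniform on $\{0,1\}^d$. A rule with bounded risk there must choose the null model with probability $1-O(1/d)$.

If $\theta_i=\pm(\Gamma-1)$ with independent fair signs, then $Y$ is again uniform, so the rule behaves in the same way. As $\Gamma\to\infty$, the risk per entry now tends to $\log2$ for the null model and to $0$ for the saturated model.

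### 7.2. Application to Poisson and Gamma noises

We now measure how fast efficiency sets in. For $r\ge2$, define
$$\mathrm{Reg}(r)=\sup_{d,\,(f_m)}\ \inf_{\hat m}\ \sup_{(\theta,m):\ R(f_m)+k(f_m)\le r}\big\{\mathbb E\,\mathcal L(f_{\hat m})-R(f_m)\big\}.$$
The first supremum is over all $d$ and all collections of at most $r$ predictors. Taking $\Delta_m=\log r$ in (5.6), every $(\varepsilon,B)$-kernel with $\varepsilon\le\varepsilon_0$ gives
$$\mathrm{Reg}(r)\le C\varepsilon r+CB\varepsilon^{-3}\log r. \tag{7.2}$$

In this section the parameter is the mean $\mu\in I=[a,b]$, with $0<a<b$. Under Poisson noise, the losses of Table 2 all satisfy
$$\partial_t\ell(\mu,t)=\omega(t)\big(\varphi(t)-\varphi(\mu)\big). \tag{7.3}$$

*Table 2. Losses under Poisson noise. The Bhattacharyya distance is half the Rényi divergence of order $1/2$.*

| Loss | $\ell(\mu,t)$ | $\omega(t)$ | $\varphi(\mu)$ |
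|---|---|---|---|
| KL analysis | $\mu\log(\mu/t)-\mu+t$ | $1/t$ | $\mu$ |
| KL synthesis | $t\log(t/\mu)-t+\mu$ | $1$ | $\log\mu$ |
| Rényi, $0<\alpha<1$ | $\frac{\alpha\mu+(1-\alpha)t-\mu^\alpha t^{1-\alpha}}{1-\alpha}$ | $t^{-\alpha}$ | $\mu^\alpha$ |
| Mahalanobis | $(t-\mu)^2/\mu$ | $2t$ | $-1/\mu$ |

**Theorem 7.4 (The price of the loss).** *Let $\varrho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. As $r\to\infty$, the following hold.*

1. *Under Poisson noise, for the synthesis, Rényi and Mahalanobis losses,*
$$\mathrm{Reg}(r)=r\,\varrho^{-(1+o(1))\log r/\log\log r}.$$
2. *Under Poisson noise, for the analysis loss, $\mathrm{Reg}(r)\le r^{5/6+o(1)}$.*
3. *Under Gamma noise with any shape $L>0$, for every regular loss that is real analytic near $I^2$, $\mathrm{Reg}(r)=O(r^{1-c})$ for some $c>0$.*

*Proof.* We use Bernstein's bound on Chebyshev series. Consider the ellipse with foci $a,b$ whose semi-axes sum to $\varrho'(b-a)/2$, where $\varrho'>1$. If $u$ is holomorphic and bounded by $M$ inside it, then the $j$-th Chebyshev coefficient of $u$ on $I$ is at most $2M\varrho'^{-j}$ in modulus. Consequently, the partial sum $\Psi(\mu)=\sum_{j\le n}\psi_j\mu^j$ of degree $n$ satisfies
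$$\sup_I|\Psi'-u'|\le CMn^2\varrho'^{-n},\qquad|\psi_j|\le Me^{Cn}, \tag{7.4}$$
where $C$ may depend on $\varrho'$. The ellipse passes through $0$ when $\varrho'=\varrho$.

*Upper bounds under Poisson noise.* Here $p_\mu(y)=e^{-\mu}\mu^y$. Given a polynomial $\Psi$ of degree $n\ge1$ with $|\psi_j|\le e^{Cn}$, define
$$s(y,z,t)=\frac{\kappa_K\,\omega(t)}{q(z)}\Big(\Psi(t)\,z!\,\mathbf 1_{y=z}-\sum_{j=0}^n\psi_j\,(z+j)!\,\mathbf 1_{y=z+j}\Big).$$
Then
$$\mathbb E_\mu s=\rho_\mu(z)\,\omega(t)\big(\Psi(t)-\Psi(\mu)\big).$$
By (7.3), condition (4.3) holds as soon as $C\sup_I|\Psi'-\varphi'|\le\varepsilon$.

For $0\le z\le T$ we have $1/q(z)\le e^{CT}$ and $(z+j)!\le2^{T+n}T!\,n!$. Hence
$$|s|\le e^{C(n+T)}T!\,n!,\qquad\mathbb E_\mu|s|\le e^{C(n+T)}.$$
Since $\mathbb E_\mu s^2\le\sup|s|\cdot\mathbb E_\mu|s|$, we can take $B=e^{C(n+T)}T!\,n!$.

The left-hand side of (4.1) is at most $e^{CT}/T!$. By the minimality of $T$, it follows that $T=o(\log(1/\varepsilon))$ and $T!\le\varepsilon^{-2-o(1)}$ as $\varepsilon\to0$. Therefore
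$$B\le e^{Cn}\,n!\,\varepsilon^{-2-o(1)}.$$

For the analysis loss, take $\Psi=\varphi$, $n=1$ and $\varepsilon=r^{-1/6}$. Then (7.2) proves part 2.

For the other three losses, fix $1<\varrho'<\varrho$ and $\eta\in(0,1)$. Apply (7.4) to $u=\varphi$, with
$$n=\lfloor(1-\eta)\log r/\log\log r\rfloor,\qquad\varepsilon=Cn^2\varrho'^{-n}.$$
Then $B\varepsilon^{-3}\le e^{O(n)}n!=r^{1-\eta+o(1)}$, so the first term of (7.2) dominates. Letting $\eta\downarrow0$ and $\varrho'\uparrow\varrho$ proves the upper bound in part 1.

*Lower bound under Poisson noise.* Fix $\eta>0$ and put $n=\lceil(1+\eta)\log r/\log\log r\rceil$. Let $\Pi_0$ and $\Pi_1$ be the laws of
$$\mu(v)=\frac{a+b}2+\frac{b-a}2\cos v$$
when $v\in[0,\pi]$ has density $(1\mp\cos nv)/\pi$. Their moments agree up to order $n-1$.

We have $Q_j(\{y\})\ge e^{a-b}P_a(\{y\})$ and
$$\sum_y\frac{P_\mu(\{y\})P_{\mu'}(\{y\})}{P_a(\{y\})}=e^{(\mu-a)(\mu'-a)/a}.$$
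Expanding the exponential shows that both $\chi^2$-divergences between $Q_0$ and $Q_1$ are at most
$$e^{b-a}\sum_{j\ge n}\frac1{a^jj!}\Big(\int(\mu-a)^j\,d(\Pi_1-\Pi_0)\Big)^2\le\frac{e^{Cn}}{n!}=r^{-1-\eta+o(1)}.$$

Take $a_0\equiv a$ and $a_1\equiv b$. Let $d$ be the largest even integer with $d\max\ell\le r$. Both predictors have effective dimension zero and risk at most $r$. For large $r$, Lemma 6.1 applies, after exchanging the priors if necessary. By (7.3),
$$\beta=\Big(\int_a^b\omega\Big)\,\Big|\int\varphi\,d(\Pi_1-\Pi_0)\Big|.$$

To bound $\beta$ from below, write
$$\varphi(\mu)-\varphi(1)=\int_{[0,\infty)}\Big(\frac1{1+x}-\frac1{\mu+x}\Big)\tau(dx).$$
Here $\tau(dx)$ is $dx$ for the synthesis loss, $\pi^{-1}\sin(\pi\alpha)x^\alpha dx$ for the Rényi loss, and the point mass at $0$ for the Mahalanobis loss. In each case $\tau$ is a positive measure that charges every neighborhood of $0$. The Fourier series of the Poisson kernel gives
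$$\int\frac{d(\Pi_1-\Pi_0)(\mu)}{\mu+x}=\frac{2(-1)^n\varrho_x^{-n}}{\sqrt{(a+x)(b+x)}},\qquad\varrho_x=\frac{\sqrt{b+x}+\sqrt{a+x}}{\sqrt{b+x}-\sqrt{a+x}}.$$
The sign does not depend on $x$, and $\varrho_x$ increases with $x$. Hence $\beta\ge c(x_0)\varrho_{x_0}^{-n}$ for every fixed $x_0>0$. Lemma 6.1 now gives
$$\mathrm{Reg}(r)\ge c(x_0)\,r\,\varrho_{x_0}^{-n}-C\sqrt r.$$
Letting $x_0\downarrow0$ and $\eta\downarrow0$ completes part 1.

*Gamma noise.* Here $T=O(\log(1/\varepsilon))$. The functions $u(\mu)=\rho_\mu(z)\partial_t\ell(\mu,t)$ are holomorphic in a fixed ellipse around $I$, and bounded there by $e^{CT}$. By (7.4), there is a degree $n$ of order $\log(1/\varepsilon)$ such that $\sup_I|\Psi'-u'|\le\varepsilon\kappa/4$ and $|\psi_j|\le e^{Cn}$.

We have $\mathbb E_\mu Y^j=m_j\mu^j$, where $m_j=\prod_{0\le i<j}(1+i/L)$ lies between $c^jj!$ and $C^jj!$. The polynomial $G(y)=\sum_j\psi_jy^j/m_j$ therefore satisfies $\mathbb E_\mu G=\Psi(\mu)$ and $\mathbb E_\mu G^2\le e^{Cn}$.

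Put $\tilde G=G\mathbf 1_{[0,Dn]}$. The score is $L(Y-\mu)/\mu^2$. For a large enough constant $D$, the Cauchy-Schwarz inequality gives
$$\big|\partial_\mu\mathbb E_\mu(G-\tilde G)\big|\le e^{Cn-cDn}\le\varepsilon\kappa/4.$$
Moreover,
$$|\tilde G|\le e^{Cn}\sum_j\frac{(CDn)^j}{j!}=e^{O(n)}.$$
As in Lemma 4.3, $s=\tilde G-\mathbb E_t\tilde G$ is an $(\varepsilon,B)$-kernel, now with $B=\varepsilon^{-O(1)}$. Taking $\varepsilon$ to be a small negative power of $r$ in (7.2) proves part 3. ∎

Part 1 explains why [8] has no counterpart of PUKLA for the synthesis loss. An estimator of the difference between two losses with mean absolute error $\delta$ gives a rule with regret at most $\delta$. So the Poisson synthesis loss cannot be estimated with error $O(d^{1-c})$ uniformly over $[a,b]^d$. This holds even for constant predictors, and even up to an additive term common to all predictors. Part 3 shows that there is no such obstruction under Gamma noise, including the case $L\le1$.

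## 8. Conclusion

For independent observations from a known one-parameter exponential family with parameters in a compact interval, we reach three conclusions.

1. Whether efficient selection is possible depends only on the support of the noise, through Müntz's condition. It does not depend on which regular loss is used.
2. When it is possible, one masked refit per candidate attains it.
3. The loss determines the speed. Under Poisson noise, the two KL losses behave very differently.

Several questions remain open. The polynomial exponents in parts 2 and 3 of Theorem 7.4 are only upper bounds. The rule requires a choice of $\varepsilon$, and we have neither optimized its constants nor tested it numerically. Unbounded parameters, an unknown dispersion and dependent noise are not covered.

## References

1. F. Abramovich and V. Grinshtein. Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory* 62, 2016.
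2. Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference* 233, 2024.
3. J. Batson and L. Royer. Noise2Self: blind denoising by self-supervision. *ICML*, 2019.
4. P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties. arXiv:2611.21877, 2026.
5. P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.
6. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
7. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
8. C.-A. Deledalle. Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. *Electron. J. Stat.* 11, 2017. arXiv:1512.08191.
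9. C. J. Flynn, C. M. Hurvich and J. S. Simonoff. Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. *J. Amer. Statist. Assoc.* 108, 2013.
10. J. Hannig and T. C. M. Lee. Kernel smoothing of periodograms under Kullback-Leibler discrepancy. *Signal Processing* 84, 2004; On Poisson signal estimation under Kullback-Leibler discrepancy and squared risk. *J. Statist. Plann. Inference* 136, 2006.
11. A. Krull, T.-O. Buchholz and F. Jug. Noise2Void: learning denoising from single noisy images. *CVPR*, 2019.
12. J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120, 2025.
13. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
14. K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 1987.
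15. W. A. J. Luxemburg and J. Korevaar. Entire functions and Müntz-Szász type approximation. *Trans. Amer. Math. Soc.* 157, 1971.
16. M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.
17. A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Math.* 1738, Springer, 2000.
18. A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25, 2024.
19. N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques, arXiv:2111.09447; Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques, arXiv:2212.01943.
20. S. Park and E. R. Lee. Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395, 2026.
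21. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
22. K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82, 2020.
23. P. Rigollet. Kullback-Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* 40, 2012.
24. H. Robbins. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*, 1956.
25. T. Sapatinas. Identifiability of mixtures of power-series distributions and related characterizations. *Ann. Inst. Statist. Math.* 47, 1995.
26. R. Shibata. An optimal selection of regression variables. *Biometrika* 68, 1981.
27. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
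28. Y. Xie, Z. Wang and S. Ji. Noise2Same: optimizing a self-supervised bound for image denoising. *NeurIPS*, 2020.
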